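# A NEAR-LINEAR SCALING METHOD FOR MINIMUM COST FREE MULTIFLOWS WITH EDGE OR NODE CAPACITIES

Claude

*Autonomous unpublished manuscript*

Consider an undirected graph with $m$ edges, a set of terminals, and nonnegative integer capacities and costs, at most $U$, on its edges or nodes. Flows may connect any two distinct terminals. Their total value is to be maximized and, subject to this, their total cost minimized. For the edge version, Goldberg and Karzanov showed how to find a half-integer optimal solution in polynomial time by scaling.

We give a randomized algorithm for both versions and any number of terminals. It always returns a half-integer optimal solution, in a compact form, and performs an expected number of $m\log^{O(1)}(m+U)$ operations on real numbers. The algorithm is numerical rather than combinatorial. It builds on Wice's recent method for single-commodity flows.

**1. Introduction.** A *network* $(G,T,c,a)$ consists of an undirected graph $G$ with $m$ edges, a set $T$ of $k\ge2$ pairwise nonadjacent *terminals*, and nonnegative integer *capacities* $c$ and *costs* $a$ on the set $V$ of the remaining $n$ nodes, called *inner*. A *$T$-path* is a simple path whose ends are distinct terminals and whose other nodes are inner. For a function $g$ on $V$, we write $g(V)$ for its total and $g(P)$ for its sum over the inner nodes of a path $P$.

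A *(free) multiflow* $f$ assigns nonnegative weights to the $T$-paths so that the *load* $\zeta^f(v)=\sum(f(P):v\in P)$ is at most $c(v)$ for each $v\in V$. Its *value* is $\sum f(P)$, and its *cost* is $\sum f(P)a(P)$. We study the following problem and its parametric form.

(1.1) Among the multiflows of maximum value, find one of minimum cost.

(1.2) Given $p\in\mathbb Z_+$, find a multiflow maximizing the *profit* $\varphi(f)=\sum f(P)(p-a(P))$.

THEOREM 1 (Babenko and Karzanov 2012). *Problem (1.2) has a half-integer optimal solution. This remains true for nonnegative rational $a$ and $p$.*

As they note, taking $p=2a(V)c(V)+1$ reduces (1.1) to (1.2).

REMARK 1. Capacities and costs on edges are covered by placing a new node on each edge, and giving the old inner nodes zero cost and a large capacity. Nothing is lost by forbidding paths to pass through terminals, since such a path can be cut there. A terminal with its own capacity and cost is modelled by an inner node with a pendant terminal.

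For edge capacities, Theorem 1 is due to Karzanov (1979), and Karzanov (1994) obtained a strongly polynomial algorithm from the ellipsoid method. Goldberg and Karzanov (1997) gave the first combinatorial polynomial algorithms, by scaling capacities or costs. Hirai (2015) solved the edge version by $O(n\log(nU))$ maximum flow computations in graphs with $O(kn)$ nodes and $O(km)$ edges. (In the bounds quoted here, $n$ counts all nodes.)

For node capacities, Babenko and Karzanov (2012) used the ellipsoid method, and Hirai and Ikeda (2022) used $O(m\log(nU))$ submodular flow computations. Far better bounds are known for a single commodity: almost-linear time (Chen et al. 2022) and near-linear time (Wice 2026). We show that free multiflows can be found as fast, up to logarithmic factors.

THEOREM 2. *Let $U$ bound $c$, $a$ and, for (1.2), $p$. A randomized algorithm finds a half-integer optimal solution to (1.1) or (1.2), with edge or node capacities, in expected time $m\log^{O(1)}(m+U)$. Its answer is always correct, and the bound does not depend on $k$. Time counts operations on real numbers, and the solution is given in the compact form of Remark 2.*

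REMARK 2. Arithmetic operations, comparisons, $\exp$, $\ln$ and drawing a uniform random number cost one unit each. We do not analyze bit complexity. Unlike the algorithms of Goldberg and Karzanov, ours is neither deterministic nor combinatorial.

The output consists of half-integer flows leaving the terminals in disjoint subgraphs, and a list saying how their ends are joined. From this one can read off $O(m\log k)$ weighted paths in time proportional to their total length.

The main new tool is a linear program, equivalent to the dual of (1.2), that is built around a current dual solution. Most of its constraints involve two variables. The others either have considerable slack at the current solution or become harmless after a local change of variables. As a result, the dual can be optimized by moves along the cuts of an ordinary graph.

The numerical scheme comes from Wice (2026). From that paper we take static cuts as coordinates, a barrier with an exponential penalty, a comparison point shifted towards the current one, and accelerated coordinate descent analyzed through its tangent error. Its refinement theorem is stated for flows, so we prove the version we need.

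Zones of terminals and double coverings go back to Karzanov (1979). The gadget for saturated nodes in §6 is that of Babenko and Karzanov (2012). Separating terminals by binary digits is a familiar device (cf. Li and Panigrahi 2020), as is isolating an optimum by random costs (Mulmuley et al. 1987; Klivans and Spielman 2001).

We assume without loss of generality that $p\ge1$, $c\ge1$, and $G$ has no isolated nodes.

Section 2 introduces the auxiliary program. Section 3 describes a scaling algorithm for the dual, whose basic step is developed in §§4 and 5. Section 6 recovers the multiflow and proves Theorem 2.

**2. Zones and the auxiliary program.** Let $\varphi^*$ be the optimum in (1.2). Call $x\in\mathbb R^V$ a *length function* if $x\ge a$ and $x(P)\ge p$ for every $T$-path $P$. Put
$$\operatorname{gap}(x)=c\cdot(x-a)-\varphi^*.$$
By linear programming duality, the minimum gap of a length function is zero. For an optimal multiflow $f$,
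$$\operatorname{gap}(x)=\sum_v(c(v)-\zeta^f(v))(x_v-a(v))+\sum_Pf(P)(x(P)-p).\tag{2.1}$$

Let $x$ be a length function, $s\in T$ and $v\in V$. Let $\operatorname{dist}(s,v)$ be the least $x$-length of a path from $s$ to $v$ through inner nodes, not counting $v$. Define the *potential*
$$\pi^x_s(v)=p/2-\min\{p,\operatorname{dist}(s,v)\}.$$
It equals $p/2$ at the neighbours of $s$. For adjacent inner nodes $u,v$ and distinct $s,t\in T$,
$$\pi^x_s(u)-x_u\le\pi^x_s(v),\qquad \pi^x_s(v)+\pi^x_t(v)\le x_v.\tag{2.2}$$
The second inequality holds at every inner node, because a walk from $s$ to $t$ through inner nodes contains a $T$-path.

Now fix a length function $l$. The *zone* of $s$ is
$$V_s=\{s\}\cup\{v\in V:\pi^l_s(v)>3l_v/4\}.$$
The zones are disjoint by (2.2), and one shortest path computation finds them all. Nodes in no zone are *central*. For $v\in V$, let $T(v)$ be the set of terminals $s$ such that $v\notin V_s$ and $v$ has a neighbour in $V_s$. We call $v$ a *junction* if $|T(v)|\ge2$.

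Number the terminals in binary, using $\lceil\log_2k\rceil$ digits. Each digit splits $T$ into two *classes* $C$ and $\bar C$. Any two terminals are separated by such a pair.

The auxiliary program has the following variables:

- $x_v,\alpha_{v,C},\beta_{v,C}$ for each $v\in V$ and each class $C$;
- $y_v$ for each noncentral $v\in V$;
- $\rho_v$ and $\eta_{v,s}$, $s\in T(v)$, for each junction $v$.

For a terminal $s$, $y_s$ denotes the constant $p/2$. The constraints, called *rows*, are as follows.

(2.3)

(i) $x_v\ge a(v)$ for $v\in V$.

(ii) $y_u\le y_v+x_v$ for adjacent $u,v$ in the same zone, $v\in V$.

(iii) $y_u+y_v\le0$ for adjacent $u,v$ in different zones.

(iv) For adjacent $u\in V_s$ and $v\in V-V_s$: $y_u\le\beta_{v,C}$ for each class $C\ni s$, and also $y_u\le\eta_{v,s}$ if $v$ is a junction.

(v) $\alpha_{u,C}+\alpha_{v,\bar C}\ge0$ for adjacent $u,v\in V$ and each class $C$.

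(vi) $\alpha_{v,C}+\alpha_{v,\bar C}\le x_v$ and $\beta_{v,C}+\alpha_{v,\bar C}\le x_v$ for $v\in V$ and each class $C$.

(vii) $\rho_v\le\eta_{v,s}$ for each junction $v$ and $s\in T(v)$.

(viii) $2\rho_v+\sum_{s\in T(v)}(\eta_{v,s}-\rho_v)\le x_v$ for each junction $v$.

Let $M=O(m\log k)$ be a bound on the number of rows that is valid for every $l$; note that $M\ge n$. We write $z$ for the vector of all variables and $d_r(z)$ for the slack of row $r$. The rows (vi), and the rows (viii) with $v$ noncentral, are called *loose rows at $v$*.

STATEMENT 2.1. *If $z$ satisfies (2.3), then its part $x$ is a length function.*

PROOF. Let $P$ be a $T$-path from $s$ to $t$. Let $u$ be the last node of the maximal initial part of $P$ inside $V_s$. By (ii), this part has length at least $p/2-y_u$. Define $u'$ in the same way from $t$, and let $v_1,\dots,v_q$ be the nodes between $u$ and $u'$. It suffices to show that $y_u+y_{u'}\le\sum_ix_{v_i}$.

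For $q=0$ this is (iii). For $q=1$ we have $s,t\in T(v_1)$, and (iv), (vii), (viii) apply.

For $q\ge2$, choose a class with $s\in C$ and $t\in\bar C$. By (iv)–(vi),
$$y_u\le x_{v_1}-\alpha_{v_1,\bar C}\le x_{v_1}+\alpha_{v_2,C}.$$
Similarly, $\alpha_{v_i,C}\le x_{v_i}+\alpha_{v_{i+1},C}$ for $1<i<q$, and $\alpha_{v_q,C}\le x_{v_q}-y_{u'}$. Adding these gives the claim. $\square$

STATEMENT 2.2. *Every length function extends to a solution of (2.3). The function $l$ has an extension $\hat z$ in which every loose row at $v$ has slack at least $l_v/8$.*

PROOF. Given $x$, write $\pi$ for $\pi^x$. Put $y_v=\pi_s(v)-x_v$ for inner $v\in V_s$, and $\beta_{v,C}=\max_{s\in C}\pi_s(v)$. From each complementary pair choose one class $C$, and put $\alpha_{v,C}=\beta_{v,C}$ and $\alpha_{v,\bar C}=x_v-\beta_{v,C}$.

At a junction, let $\rho_v$ be the second largest of the numbers $\pi_s(v)$, $s\in T(v)$, and put $\eta_{v,s}=\max\{\rho_v,\pi_s(v)\}$. The left side of (viii) is then the sum of the two largest of these numbers. All rows now follow from (2.2).

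For $x=l$, use instead $\alpha_{v,C}=l_v/8$ and $\beta_{v,C}=3l_v/4$. Then (iv) holds by the definition of zones, (v) is obvious, and (vi) has slack at least $l_v/8$. If $v\in V_t$, then $\pi_s(v)<l_v/4$ for $s\ne t$, so (viii) has slack at least $l_v/2$. $\square$

**3. Scaling algorithm.** Let $h=\lceil C_0\log_2(m+c(V)+a(V)+p)\rceil$, where $C_0$ is an absolute constant. Only finitely many polynomials in $m,c(V),a(V),p,h$ occur below, and we take $C_0$ so large that they are all less than $2^h$. Put
$$\delta=\frac1{12h^2},\qquad K=\frac{56h}{\delta^2},\qquad\theta=\frac1{4K},\qquad\epsilon=\frac1{16nKM}.$$

THEOREM 3.1. *Fix a length function $x^\circ$ of zero gap, not known to the algorithm. In time $mh^{O(1)}$ one can either report failure or return a length function $l>a$. With probability at least $3/4$, a function is returned and it satisfies, for $\gamma=\epsilon$,*
$$\operatorname{gap}(l)\le\gamma,\qquad\sum_v\frac{x^\circ_v-a(v)}{l_v-a(v)}\le KM.\tag{3.1}$$

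The algorithm consists of *big iterations*, each of which halves $\gamma$ and preserves (3.1). It starts with $l=a+p$ and $\gamma=p\,c(V)$. These satisfy (3.1), since optimality forces $x^\circ-a\le p$.

A big iteration builds (2.3) for the current $l$. It then performs *dual updates* with the parameter $\nu=2^j\theta\gamma/M$, for $j=J,J-1,\dots,0$. The number $J$ is chosen below. Put $\bar\nu=\nu/(8c(V))$.

Let $\tilde z$ be the vector with $x=8$, $y=-4$, $\alpha=\beta=\rho=1$ and $\eta=1+1/m$. Adding $\tilde z$ to any vector increases every slack by at least $1/m$, and every loose slack by at least $5$.

Let $z^\circ$ be the extension of $x^\circ$ from Statement 2.2. We compare the iterates with the *target*
$$z^\nu=\theta\hat z+(1-\theta)z^\circ+\bar\nu\tilde z,$$
using the affine function
$$\Gamma_\nu(z)=\frac{\operatorname{gap}(x)}\nu+\theta\sum_v\frac{x_v}{l_v+\bar\nu}.$$
This function is nonnegative on the solutions of (2.3), by Statement 2.1. The algorithm knows it up to an additive constant.

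Put $\mu_r=\theta(l_v+\bar\nu)/8$ for a loose row $r$ at $v$, and $\mu_r=0$ for the other rows. Then
$$d_r(z^\nu)\ge\max\{\mu_r,\bar\nu/m\},\qquad\Gamma_\nu(z^\nu)\le3M.\tag{3.2}$$
The first inequality follows from Statement 2.2. For the second, the gap of the target is at most $\theta\gamma+\nu\le(M+1)\nu$. Also $\sum x^\circ_v/l_v\le n+KM$ by (3.1), so the last term of $\Gamma_\nu(z^\nu)$ is at most $\theta(9n+KM)\le M/2$.

Call $z$ *good for $\nu$* if all its slacks are positive and
$$\Gamma_\nu(z)\le KM,\qquad\sum_r\frac{d_r(z^\nu)}{d_r(z)}\le\frac{KM}2,\qquad\frac{\mu_r}4\le d_r(z)\le2^{3h^2}\ \text{ for all }r.\tag{3.3}$$
The dual update is specified by the next statement, which is proved in §5.

STATEMENT 3.2. *Given $z$ good for $\nu$, one can find in time $mh^{O(1)}$, with probability at least $1-3\delta$, a vector $z'$ with positive slacks such that:*

(i) $\Gamma_\nu(z')+\frac14\sum_rd_r(z^\nu)/d_r(z')\le KM/8$;

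(ii) $d_r(z')\ge(1-\frac1{4h})\min\{d_r(z),\mu_r/2\}$ *for all $r$*;

(iii) $\max_rd_r(z')\le4^h\max_rd_r(z)$.

PROOF OF THEOREM 3.1. We have $l_v\le a(v)+2p\,c(V)$, by (3.1) and $\varphi^*\le p\,c(V)$. Hence all slacks of $\hat z$ and $z^\circ$ are at most $5Q$, where $Q=a(V)+p\,c(V)$.

Choose the least $J\ge0$ for which the first $\bar\nu$ is at least $100mQ$, and start from $z=\bar\nu\tilde z$. The constant terms of the rows are at most $Q$ in absolute value, so $d_r(z)\ge d_r(z^\nu)/2$. Moreover, $\Gamma_\nu(z)\le1+8\theta n$, and all slacks are at most $2^h$. Thus $z$ is good. There are at most $h$ big iterations, with at most $h$ updates in each.

Halving $\nu$ at most doubles $\Gamma_\nu(z')$, and it increases neither $d_r(z^\nu)$ nor $\mu_r$. So (i) preserves the first two conditions in (3.3). The third is preserved by (ii) and (iii), because $(1-\frac1{4h})^h\ge3/4$.

After the last update we take the part $x'$ of $z'$ as the new $l$. By (i),
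$$\operatorname{gap}(x')\le KM\nu/8=\gamma/32.$$
The slack of the target in row (2.3)(i) is at least $(x^\circ_v-a(v))/2$. So (i) also gives the second inequality of (3.1).

We report failure if a slack becomes nonpositive or the time bound is exceeded. Any function returned is therefore a length function. The probability that some update fails is at most $3\delta h^2=1/4$. $\square$

**4. Coordinate descent.** This section is independent of multiflows. It adapts the scheme of Wice (2026, §4), which rests on the linear coupling of Allen-Zhu and Orecchia (2017). We use the hyperbolic mirror map (cf. Ghai et al. 2020).

Let $\kappa\ge1$, and consider
$$F(\xi)=g(\xi)+\sum_e\psi_e((A\xi)_e),$$
where $g$ is affine with coefficients $g_i$. We abbreviate $\psi_e((A\xi)_e)$ to $\psi_e[\xi]$ and make three assumptions.

(4.1) The entries of $A$ lie in $[-1,1]$. Each column has at most three nonzeros, and each row has $\ell_1$-norm at most $\kappa$.

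(4.2) Each $\psi_e$ is nonnegative, convex, continuously differentiable and piecewise smooth. It satisfies $|\psi_e'|\le\kappa(1+\psi_e)$ and $\psi_e''\le\kappa^2(1+\psi_e)$. Both $\psi_e$ and $\psi_e'$ can be evaluated in constant time.

(4.3) $F(\xi)\ge\frac12\sum_e\psi_e[\xi]$ for all $\xi$.

For a fixed comparison point $u$, put
$$R(w)=F(u)+\nabla F(w)\cdot(w-u).$$
By convexity, $R(w)\ge F(w)\ge0$.

STATEMENT 4.1. *Let $D\ge H\ge1$ and $F(u)\le H$. Suppose that $\|u\|_1$, $F(0)$, $\sum|g_i|$ and both dimensions of $A$ are at most $D$. Without knowing $u$ or the constant term of $g$, one can find, with probability at least $1-2\delta$, a point $w$ with $R(w)\le2H/\delta^2$. The time is $D$ times a polynomial in $\kappa$, $1/\delta$, $D/H$ and $\log D$.*

PROOF. Put
$$W=\frac{5D\ln(4D)}\delta,\qquad L=10^4\kappa^3W,\qquad\lambda=\frac1{2L},\qquad I=\left\lceil\frac{2D\ln(4D)}{\lambda H}\right\rceil.$$
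We maintain vectors $\xi$ and $\omega$, initially zero, and write $\chi_i=\sinh\omega_i$. Each of the $I$ iterations works at the *trial point*
$$w=(\xi+\lambda\chi)/(1+\lambda).$$

For each $e$ we store $q_e=3(1+\psi_e(t_e))$, where $t_e$ is kept within $1/\kappa$ of $(Aw)_e$. By (4.2), $\ln(1+\psi_e)$ is $\kappa$-Lipschitz. Hence $1+\psi_e[w]\le q_e\le9(1+\psi_e[w])$. Define
$$\ell_i=\cosh\omega_i+100\kappa^2\Big(|g_i|+\sum_e|A_{ei}|q_e\Big).$$

If $\sum\ell_i>L$, we abort. Otherwise we set $\xi:=w$ and pick a coordinate $i$ with probability $\ell_i/L$, picking none with the remaining probability. We add $\Delta=-\partial_iF(w)/\ell_i$ to both $\xi_i$ and $\omega_i$. The output is the trial point of an iteration chosen in advance, uniformly at random.

*One iteration.* Write $\nabla$ for $\nabla F(w)$, and use primes for the new values. By (4.2), $|\Delta|\le1/(100\kappa)$, and the second derivative of $F$ along the step is at most $\ell_i$. Therefore
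$$\mathbb E\,F(\xi')\le F(w)-\|\nabla\|_2^2/(2L).$$
Since $w-\xi=\lambda(\chi-w)$, convexity gives $F(w)\le F(\xi)+\lambda\nabla\cdot(\chi-w)$.

Next put
$$\Phi(\omega)=D\ln(4D)+\sum_i(\cosh\omega_i-u_i\omega_i).$$
We have $|u_i\omega_i|\le\frac12\cosh\omega_i+|u_i|\ln(4D)$, so $\Phi\ge\frac12\sum\cosh\omega_i$. Also $\cosh(\omega_i+\Delta)\le\cosh\omega_i+\chi_i\Delta+\ell_i\Delta^2$. Hence
$$\mathbb E\,\Phi(\omega')\le\Phi(\omega)-\nabla\cdot(\chi-u)/L+\|\nabla\|_2^2/L.$$
For $\Psi=F(\xi)+\Phi(\omega)/2$ the quadratic terms cancel, leaving
$$\mathbb E\,\Psi'\le\Psi-\lambda\nabla\cdot(w-u)\le\Psi-\lambda R(w)+\lambda H.$$

It follows that
$$S_j=\Psi_j+\lambda\sum_{j'<j}R(w_{j'})+\lambda(I-j)H,$$
stopped in case of an abort, is a nonnegative supermartingale. Moreover, $S_0\le2\lambda IH\le\delta W$. By the maximal inequality, with probability at least $1-\delta$ all $S_j$ are at most $S_0/\delta\le W$. Assume from now on that this event occurs.

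*There is no abort.* We have $\|\chi\|_1\le\sum\cosh\omega_i\le4W$. By (4.3), $\sum\psi_e[\xi]\le2W$. Induction gives $\|\xi\|_1\le4W+(1+\lambda)/(100\kappa\lambda)$, whence
$$\|w-\xi\|_1\le\lambda\|\chi-\xi\|_1\le1/(10\kappa).\tag{4.4}$$
Therefore $\sum(1+\psi_e[w])\le6W$, and
$$\sum\ell_i\le4W+100\kappa^2(D+54\kappa W)\le L.$$
The bound on $S_I$ now shows that the average of $R(w_j)$ is at most $2H/\delta$. By Markov's inequality, the output has the required property with probability at least $1-\delta$.

*Implementation.* Between two steps on coordinate $i$, the number $\chi_i$ is constant and $w_i-\chi_i$ shrinks by the factor $1+\lambda$ per iteration. The same holds for $(A\chi)_e$ and $(A(w-\chi))_e$ between steps that touch row $e$. We store these numbers with time stamps, so each is available in constant time.

We recompute $q_e$ after each step touching $e$, which concerns at most three rows per iteration. We also recompute it when $(Aw)_e$ has drifted by more than $1/\kappa$. That moment is known in advance and is kept in a priority queue. By (4.1) and (4.4), the total drift of all rows is less than $1/\kappa$ per iteration. So there are $O(I)$ recomputations altogether.

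For sampling, we keep in a balanced tree the columns, with weights $\cosh\omega_i+100\kappa^2|g_i|$, and the rows, with weights $100\kappa^2q_e\sum_i|A_{ei}|$. If row $e$ is drawn, we pick $i$ in proportion to $|A_{ei}|$. Then $\ell_i$ and $\partial_iF(w)$ are computed from at most three rows. The total time is $O((D+I)\log(D+I))$. $\square$

**5. Dual update.** We now prove Statement 3.2. The plan is to express all slacks through linear forms in two variables, to represent these forms by the cuts of a double covering, and to apply Statement 4.1.

*Balancing.* Consider a junction $v$. Order $T(v)$ as $s_1,s_2,\dots$ so that the slacks $\sigma_j=\eta_{v,s_j}-\rho_v$ are nonincreasing. If $|T(v)|\ge3$, increase $\rho_v$ by $\sigma_3/2$, and increase $\eta_{v,s_j}$ by $(\sigma_3-\sigma_j)/2$ for each $j\ge3$.

This lowers $\sigma_1$ and $\sigma_2$ by $\sigma_3/2$ and halves the other $\sigma_j$. No other slack decreases, and $x$ is unchanged. The slack of (viii) grows by the sum of the new $\sigma_j$ over $j\ge3$. The largest slack grows by a factor of at most $m+1$.

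We do this at every junction, keep the name $z$, and write $d_r=d_r(z)$. Then
$$\sum_r\frac{d_r(z^\nu)}{d_r}\le KM,\qquad\sum_{j\ge3}\sigma_j\le d_r\ \text{ for the row }r\text{ of type (viii) at each junction}.\tag{5.1}$$
Together with (3.2) and (3.3), this gives $2^{-h}\le d_r\le2^{4h^2}$.

*Simple forms.* For a noncentral inner node $v$, replace the variable $x_v$ by $y_v+x_v$. For a central junction $v$, replace it by $x_v-\eta_{v,s_1}$. Call a linear form *simple* if, in the new variables, it is $\pm z_i$ or $\pm z_i\pm z_j$. Every $x_v$ is then a simple form.

We attach to each row $r$ its own copies of one or two simple forms, each of *weight* $1/d_r$.

- A row of type (i)–(v) or (vii) gets the linear part of its slack.
- A row of type (vi) gets its two sides.
- The slack of a row of type (viii) is $x_v-\eta_{v,s_1}-\eta_{v,s_2}-\sum_{j\ge3}(\eta_{v,s_j}-\rho_v)$. If $v$ is central, the row gets the simple form $x_v-\eta_{v,s_1}-\eta_{v,s_2}$. Otherwise it gets $x_v$ and $\eta_{v,s_1}+\eta_{v,s_2}$.

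For a displacement $\Delta$ and a form $e$, let $e(\Delta)$ be the value of the form multiplied by its weight. Put $\tau_r=d_r(z+\Delta)/d_r$. Then
$$\tau_r=1+\sum_eb_{re}\,e(\Delta),\qquad|b_{re}|\le1,\qquad\sum_e|b_{re}|\le3,\tag{5.2}$$
and each form occurs in at most two rows. Indeed, the only forms that a row borrows from other rows are those of (vii) used in (viii). Their coefficients are $-\sigma_j/d_r$, and (5.1) bounds their sum.

In the other direction,
$$\sum_e|e(\Delta)|\le2\sum_r|\tau_r-1|+2\sum_v\ \sum_{r\text{ loose at }v}\frac{|\Delta x_v|}{d_r}.$$
Apply this to
$$\Delta^*=(1-\theta)(z^\nu-z).$$
The first sum is at most $(K+1)M$ by (5.1). Each node has $O(\log k)$ loose rows, and their slacks are at least $\theta(l_v+\bar\nu)/32$. Also $\sum_v|\Delta^*x_v|/(l_v+\bar\nu)\le(\Gamma_\nu(z)+\Gamma_\nu(z^\nu))/\theta$. Consequently
$$\sum_e|e(\Delta^*)|\le Mh^{O(1)}.\tag{5.3}$$
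This estimate is the reason for the zones and for the second inequality in (3.1).

*Double covering.* Form a graph with a root $o$ and two nodes $i^+,i^-$ for each variable. A displacement $\Delta$ defines the node function $P(i^\pm)=\pm\Delta_i$, $P(o)=0$.

Each simple form is the difference of $P$ along two symmetric edges, which we insert with the weight of the form. For example, $z_i+z_j$ gives $i^+j^-$ and $j^+i^-$, while $z_i$ gives $i^+o$ and $oi^-$. Conversely, any node function $P$ induces the displacement $\Delta_i=(P(i^+)-P(i^-))/2$. The value of a form at this displacement is the mean of the differences of $P$ along its two edges.

We use the following dual form of the congestion approximator theorem (cf. Räcke et al. 2014; Peng 2016). The lemma cited is applied to each component, after rounding the weights to powers of two.

THEOREM 5.1 (Wice 2026, Lemma 3.2). *Consider an undirected graph of size $N\le2^q$ with edge weights $W_{uv}\in[2^{-q},2^q]$. In time $Nq^{O(1)}$ one can construct node sets $S_i$, with cut weights $W_i>0$, so that each node lies in $q^{O(1)}$ sets and the following holds with probability at least $1-2^{-q}$. Every node function $P$ equals, up to a constant on each component, a combination $\sum_i\xi_i\mathbf1_{S_i}/W_i$ with $\|\xi\|_1\le q^{O(1)}\sum_{uv}W_{uv}|P(u)-P(v)|$.*

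Apply this with $q=4h^2$. Let $\Delta^i$ be the displacement induced by $\mathbf1_{S_i}/W_i$. Then $\sum_e|e(\Delta^i)|\le1$. Each form is nonzero on at most $h_1=h^{O(1)}$ of the $\Delta^i$.

We seek $z'$ in the form $z+\sum\xi_i\Delta^i$. By (5.3), with probability at least $1-\delta$ some coefficient vector $\xi^*$ with $\|\xi^*\|_1\le Mh^{O(1)}$ gives every form the same value as $\Delta^*$ does. It then gives the same slacks and the same $x$.

*Making the columns sparse.* One $\Delta^i$ may affect many forms. For each $i$, take a binary tree of depth at most $h$ whose leaves are the forms $e$ with $e(\Delta^i)\ne0$. Give the root mass $1$. Give every other tree node the mass $\sum|e(\Delta^i)|$, summed over the leaves below it.

The root carries the variable $\xi_i$, and each other tree node carries a new variable. The *intended value* of this variable is $\xi_i$ times the mass. For each tree edge, define the *discrepancy*
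$$\xi_{\rm child}-\frac{\text{mass of child}}{\text{mass of parent}}\,\xi_{\rm parent}.$$

From now on, $\xi$ is the vector of all tree variables. Let $u$ be $\xi^*$ extended by the intended values, so that $\|u\|_1\le(h+1)\|\xi^*\|_1$.

The true ratios $\tau_r$ depend on the roots only. Define $\tilde\tau_r$ by (5.2), replacing each term $\xi_ie(\Delta^i)$ by the corresponding leaf variable, taken with the sign of $e(\Delta^i)$. If all discrepancies are at most $\upsilon$ in absolute value, then
$$|\tau_r-\tilde\tau_r|\le3h_1h\upsilon.\tag{5.4}$$

*The function to be minimized.* Put
$$\kappa=16h_1h^3/\theta,\qquad b_r=\min\{1,\max\{\theta,\mu_r/(2d_r)\}\}.$$
Let $B(\tau)=2^{-h}\tau-\ln(2^{-h}\tau)$ for $\tau\ge\theta$, and extend $B$ to the left by its tangent at $\theta$. Thus $B>0$ and $B'(\tau)=2^{-h}-1/\max\{\tau,\theta\}$. Define
$$F(\xi)=\Gamma_\nu(z')+\sum_r\Big(B(\tilde\tau_r)+\exp(\kappa(b_r-\tilde\tau_r))\Big)+\sum_{\text{discrepancies }t}(\cosh\kappa t-1).$$
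With $g=\Gamma_\nu(z')$, conditions (4.1) and (4.2) hold by construction.

STATEMENT 5.2. *Condition (4.3) holds, and $\sum|g_i|\le3h_1KM$. If $F(\xi)\le KM$, then for every $r$*
$$\tau_r\ge b_r-\frac\theta{4h},\qquad|\tau_r-\tilde\tau_r|\le\frac\theta{4h}.\tag{5.5}$$

PROOF. The affine function $\Gamma_\nu$ is nonnegative on the nonempty polyhedron (2.3). By Farkas' lemma,
$$\Gamma_\nu(z')=\phi_0+\sum_r\phi_r\tau_r$$
with nonnegative coefficients. Taking $z'=z$ shows that $\sum\phi_r\le KM$. With (5.2), this gives the bound on $\sum|g_i|$. The algorithm does not need the $\phi_r$, since it computes the $g_i$ from the forms $x_v$.

Let $\upsilon\ge0$ be the largest of the absolute discrepancies and the numbers $b_r-\tilde\tau_r$. By (5.4), $\tau_r\ge b_r-4h_1h\upsilon$.

If $\kappa\upsilon\le h$, then (5.5) holds. All $\tau_r$ are then positive, so $g\ge0$ and (4.3) follows.

If $\kappa\upsilon>h$, then $g\ge-KM\kappa\upsilon$. On the other hand, some term $\psi_e$ is at least $\frac12\exp(\kappa\upsilon)-1\ge2KM\kappa\upsilon$. So (4.3) holds again, and $F(\xi)>KM$. $\square$

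PROOF OF STATEMENT 3.2. At $u$ all discrepancies vanish, and the ratios are
$$\tau^*_r=\theta+(1-\theta)d_r(z^\nu)/d_r.$$
We have $\tau^*_r\ge b_r$ by (3.2), and $\sum\tau^*_r\le2^h$ by (5.1). Hence
$$2^{-h}\tau^*_r\le B(\tau^*_r)\le2^{-h}\tau^*_r+2h.$$
Also $g(u)\le\theta KM+3M\le4M$. Therefore $F(u)\le H:=3hM$. Similarly, $F(0)\le KM+3hM$.

Statement 4.1 applies with $D=Mh^{O(1)}$. With probability at least $1-2\delta$, it gives a point $w$ with
$$F(w)\le R(w)\le6hM/\delta^2\le KM/8-M.$$
Let $z'$, $\tau_r$ and $\tilde\tau_r$ correspond to $w$. Then (5.5) holds, so all slacks of $z'$ are positive. Since $b_r\ge\theta$, we get $\tau_r\ge(1-\frac1{4h})b_r$. Balancing decreased no loose slack, so (ii) follows.

By (4.3), $2^{-h-1}\tilde\tau_r\le B(\tilde\tau_r)\le2KM$. With (5.5) and the factor $m+1$ from balancing, this gives (iii).

For (i), split $R(w)$ according to the terms of $F$. The affine term contributes $\Gamma_\nu(z')$. The exponential and hyperbolic terms contribute nonnegative amounts, by convexity. By (5.5), $\tilde\tau_r>0$ and $\max\{\tilde\tau_r,\theta\}\le2\tau_r$. So the term $B$ of row $r$ contributes
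$$B(\tau^*_r)+B'(\tilde\tau_r)(\tilde\tau_r-\tau^*_r)\ \ge\ \frac{\tau^*_r}{\max\{\tilde\tau_r,\theta\}}-1\ \ge\ \frac{d_r(z^\nu)}{4d_r(z')}-1.$$
Summing over the rows proves (i). $\square$

**6. Half-integer multiflow and complexity of the algorithm.** It remains to pass from a nearly optimal length function to an exactly optimal multiflow.

We first perturb the costs. Choose independent uniform integers $r_v\in\{1,\dots,16c(V)\}$, and put $N=32c(V)^2+1$. Replace $a(v)$ by $Na(v)+r_v$, and $p$ by $Np$. The $r_v$ change any profit by less than $N/2$. By Theorem 1, a half-integer optimal solution for the new data is therefore optimal for the old data.

From now on we work with the new data, so $a\ge1$. Let $f^*$ be a half-integer optimal multiflow, and let $Z$ be the set of nodes it saturates.

STATEMENT 6.1. *With probability at least $3/4$, all optimal multiflows have the same loads, and some length function $x^\circ$ of zero gap satisfies $x^\circ_v-a(v)\ge1/(2n)$ for all $v\in Z$.*

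PROOF. Regard $\varphi^*$ as a function of the cost of one node $v$, the other costs being fixed. By Theorem 1, it is convex and piecewise linear, with half-integer slopes in $[-c(v),0]$. So it has at most $2c(v)$ breakpoints.

The probability that a breakpoint lies within $1/2$ of $a(v)$ is at most $4c(v)/(16c(V))$. Thus, with probability at least $3/4$, this happens for no $v$. In that case every optimal multiflow has load at $v$ equal to minus the slope at $a(v)$.

For $v\in Z$, raising $a(v)$ by $1/2$ lowers $\varphi^*$ by exactly $c(v)/2$. Hence an optimal length function for the raised cost is also optimal for $a$, and it has $x_v\ge a(v)+1/2$. Let $x^\circ$ be the average of these functions over $v\in Z$. If $Z$ is empty, any optimal length function will do. $\square$

Assume this event, and let $l$ satisfy (3.1) with $\gamma=\epsilon$. For $v\in Z$, (3.1) gives $l_v-a(v)\ge1/(2nKM)=8\epsilon$. For $v\notin Z$, (2.1) gives $l_v-a(v)\le2\epsilon$. So $Z$ can be read off from $l$. Form the zones of $l$.

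STATEMENT 6.2. *Each path of $f^*$, say from $s$ to $t$, consists of a part in $V_s$, at most one central node, and a part in $V_t$, in this order.*

PROOF. By (2.1) and half-integrality, the path has $l$-length at most $p+2\epsilon$. For an inner node $v$ on it, let $q(v)$ be $p/2$ minus the length of the part before $v$. Define $q'(v)$ likewise from the part after $v$. Then
$$q(v)\le\pi^l_s(v),\qquad q'(v)\le\pi^l_t(v),\qquad q(v)+q'(v)\ge l_v-2\epsilon.$$
So $v$ lies in no third zone, for otherwise both potentials would be less than $l_v/4$.

Let $v$ be the first node with $q(v)\le3l_v/4$. All earlier inner nodes lie in $V_s$, as do all inner nodes of the path if there is no such $v$. A later inner node $v'$ has $q(v')\le-l_v/4\le-1/4$. Hence $q'(v')\ge l_{v'}$, and $v'\in V_t$. $\square$

Now consider the following flow program, in which all variables lie between $0$ and $c(V)$.

(6.1)

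(i) Each zone $V_s$ carries a flow with source $s$, and each unit leaving $s$ earns $p/2$. An inner node $v$ of the zone is split into an entrance and an exit, joined by an arc of capacity $c(v)$ and cost $a(v)$. Edges of the zone give arcs from exits to entrances. A terminal is its own exit.

(ii) An edge between different zones has one variable, which withdraws equal amounts from the exits of its two ends.

(iii) An edge from $u\in V_s$ to a central node $v$ gives an arc from the exit of $u$ to a *collector* $(v,s)$.

(iv) At a central node $v\in Z$, each collector sends at most $c(v)$ to a hub, which must receive exactly $2c(v)$. The cost $a(v)c(v)$ is charged.

(v) At a central node $v\notin Z$, the collector $(v,s)$ sends its flow to hubs $(v,C)$ with $s\in C$. For each complementary pair, one variable of cost $a(v)$ withdraws equal amounts from $(v,C)$ and $(v,\bar C)$.

STATEMENT 6.3. *A half-integer optimal solution of (6.1) determines a half-integer optimal solution of (1.2).*

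PROOF. By Statement 6.2, $f^*$ gives a solution of (6.1) with profit $\varphi^*$.

Conversely, take a half-integer solution of (6.1). In (ii) and (v), the amounts withdrawn together come from different terminals, and we join them. In (iv), we lay out the amounts from the collectors consecutively on a circle of length $2c(v)$ and join antipodal points. No amount exceeds $c(v)$, so this too joins different terminals, in half-integer portions.

Decompose the flows in the zones and discard cycles. We obtain half-integer weights $f$ on $T$-paths, whose profit is no smaller. They respect all capacities, except possibly at central nodes outside $Z$.

If the solution is optimal, then $\varphi(f)\ge\varphi^*$. For small $t>0$, the combination $(1-t)f^*+tf$ respects all capacities, so it is an optimal multiflow. By Statement 6.1 it has the loads of $f^*$. Hence so does $f$, and $f$ is an optimal multiflow. Since costs are positive, no cycles were discarded. $\square$

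PROOF OF THEOREM 2. Program (6.1) has size $O(m\log k)$. Each variable occurs in at most two conservation equations, with coefficients $\pm1$.

Pass to its double covering: take every equation together with its negative, and split every variable into two symmetric arcs. One extra node serves the variables that occur in a single equation. A solution of (6.1) lifts to a symmetric flow in this digraph. Conversely, averaging symmetric arcs turns an integer optimal flow into a half-integer optimal solution of (6.1).

Wice (2026, Theorem 2.1) finds an integer minimum cost flow, or detects infeasibility, in expected time $N'\log^{O(1)}(N'+U')$ for a digraph of size $N'$ with integer data at most $U'$ in absolute value. After doubling the costs, this solves (6.1) in expected time $mh^{O(1)}$.

One run of the algorithm perturbs the costs, applies Theorem 3.1, takes $Z=\{v:l_v-a(v)>4\epsilon\}$, and solves (6.1). It accepts the result if all capacities are respected and the profit exceeds $c\cdot(l-a)-1/2$.

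An accepted result is optimal. Indeed, $c\cdot(l-a)\ge\varphi^*$ because $l$ is a length function, and both $\varphi^*$ and the profit are half-integers.

By Theorem 3.1 and Statements 6.1 and 6.3, a run is accepted with probability at least $9/16$. We repeat until one is accepted. For the perturbed data, $h=O(\log(m+U))$, also with the value of $p$ used for (1.1). The expected total time is therefore $m\log^{O(1)}(m+U)$. Remark 1 gives the same bound for edge capacities. $\square$
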